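# A short proof of the convergence of sample average approximation for strongly monotone three-stage stochastic complementarity problems

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we give a short proof of the theorem of Jiang, Sun and Zhou on the sample average approximation (SAA) of three-stage stochastic nonlinear complementarity problems (SNCPs) by conditional sampling. We assume that the mapping is monotone in each scenario, strongly so in the first-stage variable; that the true and sampled problems have solutions whose first two stages stay within a fixed distance of each other; and that the first-stage mapping has an integrable Lipschitz modulus. These conditions follow from those of the original theorem. We first compare the two solutions directly on the sampled tree. The strong law of large numbers and monotone convergence then show that the first-stage SAA solution converges almost surely, however the two sample sizes tend to infinity. Finally, an example shows that the boundedness condition cannot be omitted.

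**Keywords** Multistage · Stochastic complementarity problems · Sample average approximation · Conditional sampling · Strong monotonicity

**Mathematics Subject Classification (2010)** 90C15 · 90C33

## 1 Introduction

Many equilibrium decisions are taken in stages, while the data are revealed gradually. Multistage SNCPs describe such equilibria by one complementarity condition per stage. These conditions contain conditional expectations, which in computation are usually replaced by averages over a sampled scenario tree.

Deterministic complementarity problems are treated in the monograph [5]. In [11], Rockafellar and Wets formulated multistage stochastic variational inequalities (SVIs), and in [10], Rockafellar and Sun solved monotone ones by progressive hedging. Xu studied in [14] the SAA of single-stage SVIs. For two stages, Chen, Sun and Xu analyzed in [3] a discretization of linear problems, and Chen, Shapiro and Sun proved in [2] the convergence of SAA for generalized equations. Conditional sampling was studied for multistage stochastic programs in [12, 13], and the related nested Monte Carlo estimators in [9].

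In [7, Theorem 4], Jiang, Sun and Zhou proved that the first-stage SAA solution of a three-stage SNCP converges with probability 1 (w.p.1), under strong monotonicity, boundedness, smoothness and moment conditions. Their proof eliminates the later stages and estimates the Clarke generalized Jacobians of the resulting solution mappings. It then establishes uniform convergence at two levels, using a covering lemma, and applies a stability result from [14]. The closest later work we know is that of Jiang and Sun [6], who obtained monotonicity properties of multistage SVIs under less restrictive conditions and a polynomial rate for SAA. We know [6] only through its abstract, so our detailed comparison is with [7].

This paper makes two contributions.

- We prove [7, Theorem 4] without eliminating any stage (Theorem 1 and Corollary 1). The sampling error is measured only at the true solution. The proof therefore needs no derivatives, solution mappings, uniform laws of large numbers or stability theorems.
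- The proof uses fewer hypotheses. It keeps the boundedness of the solutions and the integrable Lipschitz modulus of the first-stage mapping. It needs strong monotonicity only in the first-stage variable, and no continuity of the second- and third-stage mappings.

Two of the ideas are classical. Comparing two solutions through strong monotonicity is the standard sensitivity argument for variational inequalities [4, 5]. Replacing a convergent sequence by its tail envelope before averaging is the device behind the ergodic theorems of Maker [8] and Breiman [1]. We combine them through a truncation on each branch of the tree, and prove both steps in full.

Section 2 presents the model and its monotonicity properties. Section 3 contains the convergence proof. Section 4 gives the example, and Section 5 concludes.

## 2 Models and monotonicity of multistage SNCPs

### 2.1 The model

Let $\xi=(\xi_1,\dots,\xi_T)$ be a sequence of random vectors with $\xi_1$ deterministic, and write $\xi_{[t]}=(\xi_1,\dots,\xi_t)$. A *strategy* is a tuple $x=(x_1,\dots,x_T)$ in which $x_t$ is a measurable $\mathbb R^n$-valued function of $\xi_{[t]}$. Given measurable $\mathbb R^n$-valued mappings $\Phi_t$, put

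$$
\Lambda(u,\xi)=\begin{pmatrix}\Phi_1(u_1,u_2,\xi_2)\\ \Phi_2(u_1,u_2,u_3,\xi_3)\\ \vdots\\ \Phi_{T-1}(u_{T-2},u_{T-1},u_T,\xi_T)\\ \Phi_T(u_{T-1},u_T,\xi_T)\end{pmatrix},\qquad u\in\mathbb R^{Tn},
$$

and let $\Phi_t[x]$ be the $t$th block of $\Lambda(x(\xi),\xi)$. The SNCP of [7] asks for a strategy such that, almost surely,

$$
0\le x_t\perp \mathbb E\big[\Phi_t[x]\,\big|\,\xi_{[t]}\big]\ge 0,\qquad t=1,\dots,T. \tag{1}
$$

Conditional expectations are integrals against conditional distributions. The $t$th condition includes the requirement that its integral converge absolutely, almost surely. Thus $\Phi_1[x]$ is integrable at a solution, while the later blocks need only be conditionally integrable.

### 2.2 Monotonicity

We need only one fact about complementarity.

**Lemma 1** *If $0\le u\perp p\ge0$ and $0\le z\perp q\ge0$, then $\langle p-q,u-z\rangle\le0$.*

*Proof* The inner product equals $-\langle p,z\rangle-\langle q,u\rangle$. □

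**Assumption 1** *There is a measurable function $\eta\ge0$ with $0<\mathbb E[\eta(\xi)]<\infty$ such that, for almost every (a.e.) $\xi$ and all $u,z\in\mathbb R^{Tn}$,*

$$
\langle\Lambda(u,\xi)-\Lambda(z,\xi),\,u-z\rangle\ge\eta(\xi)\|u_1-z_1\|^2. \tag{2}
$$

The next proposition is not used in Section 3. It recovers the strong monotonicity of the reduced first-stage problem in [7, Theorems 2 and 3] without differentiation. In view of [6], we claim no priority for it.

**Proposition 1** *Let Assumption 1 hold, and let the strategies $x$ and $y$ satisfy (1) for $t=2,\dots,T$. Then, almost surely,*

$$
\langle\Phi_1[x]-\Phi_1[y],\,x_1-y_1\rangle\ge\mathbb E[\eta\mid\xi_{[2]}]\,\|x_1-y_1\|^2. \tag{3}
$$

*In particular, all solutions of (1) have the same first-stage component.*

*Proof* Let $S_t=\sum_{s\le t}\langle\Phi_s[x]-\Phi_s[y],x_s-y_s\rangle$, and note that $S_{t-1}$ is a function of $\xi_{[t]}$. By Lemma 1, $\mathbb E[S_t\mid\xi_{[t]}]\le S_{t-1}$ for $t\ge2$. Start from $S_T\ge\eta\|x_1-y_1\|^2$ and condition successively on $\xi_{[T]},\dots,\xi_{[2]}$. This gives (3). If $x$ and $y$ also satisfy (1) for $t=1$, then $\mathbb E[S_1]\le0$ by Lemma 1, so $x_1=y_1$. □

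*Remark 1* Suppose that (2) holds with $\|u-z\|^2$ on the right, and that $x,y$ satisfy (1) at the stages after $t$. The same argument gives $S_t\ge\mathbb E[\eta\|x-y\|^2\mid\xi_{[t+1]}]$. This is a weighted form of the remaining assertion of [7, Theorem 3], which concerns $t\ge2$.

The weight cannot in general be replaced by its mean, as it is there. Take $T=3$, $n=1$, $\xi_2=\xi_3=\eta$ uniform on $\{1,3\}$, and $\Lambda(u,\xi)=\eta u$. With $y=0$ and $x=(0,\mathbf 1_{\{\eta=1\}},0)$, we get $\mathbb E[S_2]=1/2$, whereas $\mathbb E[\eta]\,\mathbb E\|x-y\|^2=1$.

## 3 Conditional sampling for three-stage SNCPs

As in [7, Section 3], we now take $T=3$ and write $\xi=(\xi_2,\xi_3)$. Problem (1) becomes

$$
\begin{cases}
0\le x_1\perp\mathbb E[\Phi_1(x_1,x_2(\xi_2),\xi_2)]\ge0,\\[2pt]
0\le x_2(\xi_2)\perp\mathbb E[\Phi_2(x_1,x_2(\xi_2),x_3(\xi),\xi_3)\mid\xi_2]\ge0&\text{for a.e. }\xi_2,\\[2pt]
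0\le x_3(\xi)\perp\Phi_3(x_2(\xi_2),x_3(\xi),\xi_3)\ge0&\text{for a.e. }\xi.
\end{cases}\tag{4}
$$

Conditional sampling produces independent and identically distributed (i.i.d.) *branches* $(\xi_2^i,\xi_3^{i1},\xi_3^{i2},\dots)$, $i\ge1$. Here $\xi_2^i$ has the law of $\xi_2$ and, given $\xi_2^i$, the $\xi_3^{ik}$ are i.i.d. with the conditional law of $\xi_3$ given $\xi_2=\xi_2^i$. Put $\xi^{ik}=(\xi_2^i,\xi_3^{ik})$. These countably many paths all have the law of $\xi$. Hence, w.p.1, any given property of a.e. $\xi$ holds at all of them.

The SAA problem with sample sizes $N_1,N_2$ is

$$
\begin{cases}
0\le x_1\perp\frac1{N_1}\sum_{i=1}^{N_1}\Phi_1(x_1,x_2^i,\xi_2^i)\ge0,\\[4pt]
0\le x_2^i\perp\frac1{N_2}\sum_{k=1}^{N_2}\Phi_2(x_1,x_2^i,x_3^{ik},\xi_3^{ik})\ge0,& i\le N_1,\\[4pt]
0\le x_3^{ik}\perp\Phi_3(x_2^i,x_3^{ik},\xi_3^{ik})\ge0,& i\le N_1,\ k\le N_2.
\end{cases}\tag{5}
$$

This is problem (14) of [7] with the third stage written out.

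**Assumption 2**

(A1) *Problem (4) has a solution $x^*$. There is a constant $D$ such that, w.p.1, for all $N_1,N_2$, problem (5) has a solution $\tilde x=\tilde x^{N_1,N_2}$ with*

$$\|\tilde x_1-x_1^*\|\le D,\qquad \|\tilde x_2^i-x_2^*(\xi_2^i)\|\le D\quad(i\le N_1).$$

(A2) *For a.e. $\xi_2$, the mapping $\Phi_1(\cdot,\cdot,\xi_2)$ is Lipschitz continuous with modulus $L_1(\xi_2)$, and $\mathbb E[L_1(\xi_2)]<\infty$.*

Below, $\tilde x$ is any solution as in (A1). Write $F_1(\xi_2)=\Phi_1[x^*]$ and $F_2(\xi)=\Phi_2[x^*]$, and define

$$
r_{N_1}=\frac1{N_1}\sum_{i=1}^{N_1}F_1(\xi_2^i)-\mathbb E[F_1],\qquad
e^i_{N_2}=\frac1{N_2}\sum_{k=1}^{N_2}F_2(\xi^{ik})-\mathbb E[F_2\mid\xi_2=\xi_2^i],\qquad
\eta^i_{N_2}=\frac1{N_2}\sum_{k=1}^{N_2}\eta(\xi^{ik}).
$$

None of these quantities involves $\tilde x$, and the last two depend only on the $i$th branch. We link them to $\tilde x$ through the numbers

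$$
a_i=\big\langle\Phi_1(\tilde x_1,\tilde x_2^i,\xi_2^i)-F_1(\xi_2^i),\ \tilde x_1-x_1^*\big\rangle,\qquad i\le N_1.
$$

**Proposition 2** *Let Assumption 1 and (A1) hold. Then, w.p.1, for all $N_1,N_2$,*

$$
\frac1{N_1}\sum_{i=1}^{N_1}a_i\le D\|r_{N_1}\| \tag{6}
$$

*and*

$$
a_i\ge\eta^i_{N_2}\|\tilde x_1-x_1^*\|^2-D\|e^i_{N_2}\|,\qquad i\le N_1. \tag{7}
$$

*Proof* Along the path $\xi^{ik}$, let $(d_1,d_2^i,d_3^{ik})$ be the difference $(\tilde x_1,\tilde x_2^i,\tilde x_3^{ik})-x^*(\xi^{ik})$. Let $(\Delta_1^i,\Delta_2^{ik},\Delta_3^{ik})$ be the corresponding difference of the values of $\Lambda(\cdot,\xi^{ik})$, so that $a_i=\langle\Delta_1^i,d_1\rangle$. Applying Lemma 1 to each line of (5) and the matching line of (4) gives

$$
\Big\langle\frac1{N_1}\sum_i\Delta_1^i+r_{N_1},\,d_1\Big\rangle\le0,\qquad
\Big\langle\frac1{N_2}\sum_k\Delta_2^{ik}+e^i_{N_2},\,d_2^i\Big\rangle\le0,\qquad
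\langle\Delta_3^{ik},d_3^{ik}\rangle\le0.
$$

The first inequality and $\|d_1\|\le D$ give (6). The third and (2) give

$$
a_i+\langle\Delta_2^{ik},d_2^i\rangle\ge\eta(\xi^{ik})\|d_1\|^2.
$$

Average this over $k$, and use the second inequality with $\|d_2^i\|\le D$, to obtain (7). □

**Theorem 1** *Let Assumptions 1 and 2 hold. For every $\epsilon>0$ there is a deterministic integer $K$ such that, w.p.1, for all sufficiently large $N_1$,*

$$
\|\tilde x_1^{N_1,N_2}-x_1^*\|<\epsilon\quad\text{for all }N_2\ge K.
$$

*In particular, $\tilde x_1^{N_1,N_2}\to x_1^*$ w.p.1 as $\min\{N_1,N_2\}\to\infty$.*

*Proof* By Assumption 2, $a_i\ge-2D^2L_1(\xi_2^i)$. Define

$$
W_K^i=\max\Big\{\inf_{m\ge K}\big(\epsilon^2\eta^i_m-D\|e^i_m\|\big),\ -2D^2L_1(\xi_2^i)\Big\}.
$$

If $N_2\ge K$ and $\|\tilde x_1-x_1^*\|\ge\epsilon$, then (7) yields $a_i\ge W_K^i$ for all $i\le N_1$, and so (6) yields

$$
\frac1{N_1}\sum_{i=1}^{N_1}W_K^i\le D\|r_{N_1}\|. \tag{8}
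$$

Inequality (8) does not involve $N_2$. It therefore suffices to find $K$ for which, w.p.1, it fails for all large $N_1$.

For fixed $K$, the $W_K^i$ are i.i.d. They are integrable, since $-2D^2L_1(\xi_2^i)\le W_K^i\le\epsilon^2\eta_K^i$. Conditionally on $\xi_2^1$, the strong law of large numbers gives $e^1_m\to0$ and $\eta^1_m\to\mathbb E[\eta\mid\xi_2=\xi_2^1]$ w.p.1. Hence $W_K^1$ increases to $\epsilon^2\,\mathbb E[\eta\mid\xi_2=\xi_2^1]$ as $K\to\infty$. By monotone convergence,

$$
\mathbb E[W_K^1]\uparrow\epsilon^2\,\mathbb E[\eta]>0.
$$

Fix $K$ with $\mathbb E[W_K^1]>0$. By the strong law again, w.p.1, the left side of (8) tends to this positive number and the right side tends to $0$. This proves the first assertion. The second follows by taking $\epsilon=1,\frac12,\frac13,\dots$. □

It remains to check that the hypotheses of [7] imply ours.

**Corollary 1** ([7, Theorem 4]) *Suppose that:*

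(i) *for a.e. $\xi$, the mapping $\Lambda(\cdot,\xi)$ is strongly monotone with constant $\eta(\xi)>0$, and $\mathbb E[\eta]<\infty$;*

(ii) *a compact convex set $X_1$ contains the first-stage solutions of (4) and of all the problems (5), and a compact convex set $X_2$ contains the second-stage solutions of these problems for every given $x_1\in X_1$;*

(iii) *for each $\xi_2$, the quantity $\mathbb E[\|\Phi_2(x_1,x_2,\hat x_3(x_2,\xi),\xi_3)\|\mid\xi_2]$ is bounded on $X_1\times X_2$, where $\hat x_3$ is the third-stage solution;*

(iv) *$\Phi_1,\Phi_2,\Phi_3$ are continuously differentiable and Lipschitz continuous in the decision variables, with moduli $L_1(\xi_2),L_2(\xi_3),L_3(\xi_3)$ satisfying*

$$
\mathbb E\Big[L_1\,\mathbb E\Big[\frac{L_2(1+L_3/\eta)}{\eta}+1\,\Big|\,\xi_2\Big]\Big]<\infty.
$$

*Then $\tilde x_1^{N_1,N_2}\to x_1^*$ w.p.1 as $N_1,N_2\to\infty$.*

*Proof* Condition (i) implies Assumption 1. Condition (ii), which as in [7] presupposes the solutions it refers to, places $x_1^*$ and $\tilde x_1$ in $X_1$. The second-stage solutions for these two points are $x_2^*(\xi_2^i)$ and $\tilde x_2^i$, so they lie in $X_2$. Thus (A1) holds with $D=\max\{\operatorname{diam}X_1,\operatorname{diam}X_2\}$. The inner expectation in (iv) is at least $1$, which gives (A2). Now apply Theorem 1. □

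*Remark 2* Theorem 1 gives the unrestricted double limit, and also both iterated limits of the error. If only the order "$N_2\to\infty$, then $N_1\to\infty$" is wanted, the envelope is unnecessary. Indeed, (6) and (7) give, w.p.1 for each $N_1$,

$$
\Big(\frac1{N_1}\sum_{i=1}^{N_1}\mathbb E[\eta\mid\xi_2=\xi_2^i]\Big)\limsup_{N_2\to\infty}\|\tilde x_1^{N_1,N_2}-x_1^*\|^2\le D\|r_{N_1}\|,
$$

and we let $N_1\to\infty$. This uses neither (A2) nor independence between the third-stage samples of different branches. For the double limit we cannot simply average (7), because $\|e^i_{N_2}\|$ need not be integrable. The truncation in $W_K^i$ removes this obstacle.

*Remark 3* When $\xi_2$ and $\xi_3$ are independent, one may use a common sample $\xi_3^{ik}=\xi_3^k$, independent of $(\xi_2^i)_i$, on all branches. Under Assumptions 1 and 2 the double limit still holds. Each branch has the same law as before, and the $W_K^i$ are i.i.d. given $\mathcal G=\sigma(\xi_3^1,\xi_3^2,\dots)$. Since $\mathbb E[W_K^1\mid\mathcal G]\uparrow\epsilon^2\,\mathbb E[\eta]$, the proof applies conditionally on $\mathcal G$, with $K$ depending on the common sample.

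## 4 An example

We show that the bounds in (A1) cannot be omitted from Theorem 1. Let $n=1$, let $\xi_2>0$ have infinite mean, and let $\xi_3=\xi_2G$, where $G$ is standard normal and independent of $\xi_2$. Take

$$
\Phi_1=x_1-x_2,\qquad\Phi_2=x_1+x_2-\xi_3,\qquad\Phi_3=x_3.
$$

Then $\Lambda$ is strongly monotone with $\eta=1$, all Lipschitz moduli are constant, and $x^*=0$ solves (4).

Write $\xi_3^{ik}=\xi_2^iG^{ik}$ and $\bar G^i=\frac1{N_2}\sum_{k\le N_2}G^{ik}$. The second line of (5) gives $\tilde x_2^i=(\xi_2^i\bar G^i-\tilde x_1)_+$, and the first gives $\tilde x_1\ge\frac1{N_1}\sum_i\tilde x_2^i$. Since $\tilde x_1\ge0$, it follows that

$$
2\tilde x_1\ge\frac1{N_1}\sum_{i=1}^{N_1}\xi_2^i(\bar G^i)_+ .
$$

The summands are i.i.d. and nonnegative, with infinite mean. Hence, for every fixed $N_2$, we have $\tilde x_1^{N_1,N_2}\to\infty$ w.p.1 as $N_1\to\infty$, and the double limit fails.

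## 5 Concluding remarks

We have reproved the convergence theorem of [7] by comparing the true and sampled solutions on the scenario tree. Under Assumptions 1 and 2, this comparison reduces the theorem to the scalar inequality (8), which the strong law of large numbers rules out for large samples.

Like the original result, Theorem 1 concerns three stages and gives no rate of convergence. The example shows that some control of the second-stage sampling errors is needed. It would be useful to know the weakest moment condition on $F_2$ that can replace the bounds in (A1).
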